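# Statistical Optimality on All Hard Learning Problems with the Fewest Passes of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many passes over the data a stochastic gradient method needs to be statistically optimal for least-squares regression. Pillaud-Vivien, Rudi and Bach proved that averaged stochastic gradient descent (SGD) reaches the minimax rate on a subset of the hard problems after $T=n^{\alpha/(2r\alpha+1)}$ iterations, where $\alpha$ and $r$ are the capacity and source exponents. We show that, with $O(\log n)$ momentum buffers and clipped predictions, averaged SGD reaches this rate on all hard problems after order

$$n+\sqrt T+\sqrt{nT}\,\Big(\frac{\log n}{n}\Big)^{\frac{1-\mu}{2\mu}}$$

iterations, where $\mu$ is the embedding exponent. We also show that this count, logarithm included, is optimal among gradient methods whose coefficients and sampling order do not depend on the data. In two boundary cases our upper and lower bounds differ by a factor of at most $\log^2 n$. Finally, sampling in proportion to the squared residuals removes both the third term and the embedding assumption. For kernel methods, this rule costs no additional kernel evaluation.

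## 1 Introduction

The cost of training a model by SGD is governed by the number of passes over the data. For least-squares regression, the number required depends on three exponents:

- (a) $\alpha>1$ measures the decay of the eigenvalues of the feature covariance.
- (b) $r>0$ measures the regularity of the best predictor.
- (c) $\mu\in[1/\alpha,1]$ measures how far a single feature vector can extend in directions of small variance.

Throughout the paper, $n$ is the sample size and

$$\varepsilon_n=n^{-2r\alpha/(2r\alpha+1)},\qquad T=n^{\alpha/(2r\alpha+1)},\qquad\text{so that}\quad \varepsilon_n=T^{-2r}=T^{1/\alpha}/n .$$

The minimax excess risk has order $\varepsilon_n$. A problem is *hard* if $2r\alpha+1<\alpha$, that is, if $T\gg n$.

The main theorem of Pillaud-Vivien, Rudi and Bach [1] states that averaged SGD attains the rate $\varepsilon_n$ after $\Theta(T)$ iterations on the hard problems with $\mu\alpha<2r\alpha+1$. On the other hard problems it gives the rate $n^{-2r/\mu}$. The theorem leaves open whether so many passes are required by the problem or only by the algorithm.

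We answer this question with three results.

- With uniform sampling, the rate $\varepsilon_n$ is attained on every hard problem with the iteration count in the abstract (Theorem 1(a)). Where [1] obtains this rate, the count falls from $T$ to $n+\sqrt T$, up to a logarithmic factor when $\mu=1/2$.
- This count is optimal over a class of methods that allows arbitrary step-size schedules, momentum, variance reduction, mini-batches and shuffling (Theorem 2).
- With residual-weighted sampling, $O(n+\sqrt T)$ iterations suffice on every hard problem, with no condition involving $\mu$ (Theorem 1(b)).

## 2 Least-squares regression in a Hilbert space

Let $(x,y)\in\mathcal X\times\mathbb R$ be a random pair, and let $\Phi$ map $\mathcal X$ to a separable Hilbert space $\mathcal H$. We write

$$f_\theta(x)=\langle\theta,\Phi(x)\rangle,\qquad F(f)=\mathbb E(y-f(x))^2,\qquad \Sigma=\mathbb E[\Phi(x)\otimes\Phi(x)].$$

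Let $f_*$ minimize $F$ over the $L_2$-closure of $\{f_\theta:\theta\in\mathcal H\}$. We do not assume that $f_*(x)=\mathbb E[y|x]$. Let $\mathcal L$ be the integral operator on $L_2$ with kernel $\langle\Phi(x),\Phi(x')\rangle$.

### 2.1 Main assumptions

We use the assumptions of [1], with the features normalized.

- **(A1)** The observations $(x_i,y_i)$, $1\le i\le n$, are independent copies of $(x,y)$.
- **(A2)** Almost surely, $\|\Phi(x)\|\le1$, $|y|\le M$ and $|y-f_*(x)|\le 2M$.
- **(A3)** Almost surely, $\Phi(x)\otimes\Phi(x)\preccurlyeq\kappa^2\Sigma^{1-\mu}$, with $\mu\in[1/\alpha,1]$.
- **(A4)** $\operatorname{tr}\Sigma^{1/\alpha}\le Q$, with $\alpha>1$.
- **(A5)** $f_*=\mathcal L^r\phi$, with $\|\phi\|_{L_2}\le B$ and $r\in(0,1/2]$.

Assumption (A3) follows from (A2) when $\mu=\kappa=1$. Every hard problem has $r<1/2$.

We write $[f]=\max(-M,\min(M,f))$ for the clipped predictor. It satisfies $F([f])\le F(f)$. Asymptotic notation refers to $n\to\infty$, with constants that depend only on the parameters in the assumptions.

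### 2.2 Related work

**Regularized empirical risk minimization.** Ridge regression and other spectral methods attain $\varepsilon_n$ when $\mu\alpha<2r\alpha+1$ [4, 5]. Clipping was used in this setting in [6]. Jun, Cutkosky and Orabona [7] obtained $\varepsilon_n$ without (A3), for well-specified models, by clipping an exact ridge solution computed on a random part of the sample. The statistical rate is therefore known, and our subject is the number of iterations needed to reach it. We borrow from [7] the use of a log-determinant as the measure of complexity.

**Stochastic gradient.** One pass is optimal on easy problems [2]. Multiple passes were analyzed in [3, 1] by comparison with a batch recursion, and we follow that plan.

**Accelerated methods.** Accelerated variance reduction [8] solves the ridge problem with parameter $1/T$ in $\tilde O(n+\sqrt{nT})$ gradient evaluations. Sharper bounds use the statistical condition number [9] or leverage-score sampling [10]. With the corresponding regularized quantities inserted, they read $\tilde O(n+T^{(1+\mu)/2})$ and $\tilde O(n+T^{(1+1/\alpha)/2})$. In all three bounds, the second term exceeds $\sqrt T$ by a power of $n$.

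Solvers that store sketches or preconditioners [17, 18] use different resources. We do not claim to improve their running times.

**Momentum and sampling rules.** Combining several momentum buffers is due to Lucas et al. [11]. The closest analysis is Yarotsky's [12], which uses geometrically spaced momenta, generating functions and Parseval's identity. It treats noiseless streaming data under a fourth-moment model. We use these ideas for repeated passes over a noisy finite sample. Our rescaling of the iterates by time and our weighted average follow [13, 14]. Sampling according to residuals appears in [15, 16].

**Lower bounds.** Arjevani and Shamir [19] used polynomial approximation to bound the optimization error of oblivious methods on worst-case finite sums. We use the same principle. Our bound has to hold for the test error of a clipped predictor trained on i.i.d. data satisfying (A3)–(A5), which requires a different construction.

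## 3 Averaged SGD with momentum and multiple passes

Let $J=\lceil\log_2n\rceil$. The parameters of the algorithm are positive numbers $\ell_0,\dots,\ell_{J-1}$, with $\ell_J=n$, and a time scale $\Lambda$ such that

$$\Lambda\ge80S^2,\qquad S=\sum_{j=0}^J(2^{-j}\ell_j)^{1/2}.\tag{1}$$

The number $\ell_j$ will bound the leverage of the observations at regularization level $4^{-j}$.

For $j\le J$, set $\pi_j=(2^{-j}\ell_j)^{1/2}/(2S)$ and $\delta_j=2^{-j}/\Lambda$. Set also $\pi_{J+1}=1/2$ and $\delta_{J+1}=0$, so that $\sum_j\pi_j=1$. The momenta and step-sizes are

$$\beta_j=\frac{1-\delta_j}{1+\delta_j},\qquad\gamma_j=\frac{2(1+\beta_j)\pi_j}{\Lambda^2}.$$

- **Initialization:** $\theta_1=0$, and $m_0^j=0$ for $0\le j\le J+1$.
- **Iteration:** for $u=1,\dots,t$, draw an index $i$ with probability $p_i$ and set

$$g_u=\frac{y_i-f_{\theta_u}(x_i)}{np_i}\,\Phi(x_i),\qquad m_u^j=\beta_jm_{u-1}^j+ug_u,\qquad (u+1)\theta_{u+1}=u\theta_u+\sum_{j=0}^{J+1}\gamma_jm_u^j.$$

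- **Output:** $\bar\theta_t=\frac2{t(t+1)}\sum_{u=1}^tu\theta_u$.

*Uniform sampling* takes $p_i=1/n$. *Residual sampling* takes $p_i\propto(y_i-f_{\theta_u}(x_i))^2$, with $g_u=0$ if all residuals vanish.

### 3.1 Convergence rate and optimal number of passes

**Theorem 1.** *Assume (A1)–(A5), and choose the parameters as in Appendix D. They depend only on $n$ and the constants in the assumptions. Then*

$$\mathbb EF([f_{\bar\theta_t}])-F(f_*)=O\big(n^{-2r\alpha/(2r\alpha+1)}\big),$$

*with the following numbers of iterations.*

*(a) With uniform sampling,*

$$t=O\Big(n+\sqrt T+\sqrt{nT}\,\Big(\frac{\log n}n\Big)^{\frac{1-\mu}{2\mu}}\Big)\ \text{ if }\mu\ne\tfrac12,\qquad t=O\big(n+\sqrt T\log^2n\big)\ \text{ if }\mu=\tfrac12 .$$

*(b) With residual sampling, $t=O(n+\sqrt T)$, and (A3) is not needed.*

*If $\mu\alpha<2r\alpha+1$, clipping can be dropped: the same rate holds for the linear predictor $f_{\check\theta}$, where $\check\theta=\bar\theta_t\mathbf 1\{\|\bar\theta_t\|^2\le T\}$.*

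**Sketch of proof.** After $t$ steps, the mean of the recursion is a spectral filter with regularization $\lambda=\Lambda^2/t^2$. For plain SGD the regularization has order $1/t$. Condition (1) ensures that the buffers damp the sampling noise at every scale of the spectrum (Appendices A and B).

Reusing the data is essential here. Within a fixed sample, leverages never exceed $n$, however small the regularization. Hence $S$ does not grow with $T$. Appendix C passes from training error to test error without requiring the empirical covariance to approximate $\Sigma$ at level $\lambda$.

**Improved number of passes.** Put $\vartheta=2r+1/\alpha$, so that hard problems have $\vartheta<1$. The theorem of [1] uses $n^{1/\vartheta-1}$ passes and gives the minimax rate when $\mu<\vartheta$. Theorem 1(a) and Theorem 2 give the following orders for $t/n$.

| Region | Necessary and sufficient number of passes |
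|---|---|
| $\vartheta>\max(\mu,1/2)$ | $1$ |
| $\mu<1/2$ and $\vartheta\le1/2$ | $n^{\frac1{2\vartheta}-1}$ |
| $\mu>\max(\vartheta,1/2)$ | $n^{\frac1{2\vartheta}-\frac1{2\mu}}(\log n)^{\frac{1-\mu}{2\mu}}$ |

The remaining cases are $\mu=1/2\ge\vartheta$ and $\mu=\vartheta>1/2$. There the two theorems differ by a factor $O(\log^2n)$.

## 4 Application to kernel methods

### 4.1 Kernel implementation

Each iterate and each buffer is a combination of $\Phi(x_1),\dots,\Phi(x_n)$. We store its $n$ coefficients and its $n$ values on the sample. One iteration then needs one column of the kernel matrix and $O(n\log n)$ arithmetic operations. The memory is $O(n\log n)$.

All residuals are available in this representation, so residual sampling needs no further kernel evaluation. Theorem 1(b) thus uses $O(n^2+n\sqrt T)$ kernel evaluations, against $O(nT)$ in [1]. With explicit features, residual sampling would read the whole sample at each step, and part (a) is the relevant statement.

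**Example 1.** Take $\alpha=6$ and $r=1/12$, so that $\varepsilon_n=n^{-1/2}$ and $T=n^3$.

- For $\mu=1/4$, the theorem of [1] uses $n^3$ iterations. The best of the accelerated bounds in Section 2.2 is $\tilde O(n^{7/4})$. Theorem 1 gives $O(n^{3/2})$.
- For $\mu=2/3$, the rate in [1] is $n^{-1/4}$. Theorem 1 gives the rate $n^{-1/2}$, after $O(n^{7/4}\log^{1/4}n)$ iterations with uniform sampling or $O(n^{3/2})$ with residual sampling.

### 4.2 Lower bounds

Let $\mathcal P$ be the class of all problems satisfying (A1)–(A5) with given $\alpha,r,\mu$ and with $M=\kappa=Q=B=1$.

No estimator has a better rate than $\varepsilon_n$ on $\mathcal P$. This is the usual consequence of Assouad's lemma: take $k=\lfloor T^{1/\alpha}\rfloor$ equally likely orthogonal features of squared norm $k^{1-\alpha}$, and labels $\pm1$ with conditional means $\pm ck^{-\alpha r}$.

We now bound the number of iterations. A *linear method with $t$ steps* draws indices $i(1),\dots,i(t)$ and real coefficients $c_{u,v}$ independently of the data. Their joint law may depend on $n$ and $\mathcal P$. The method computes

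$$\theta_u=\sum_{v<u}c_{u,v}\,g_v,\qquad g_u=\big(y_{i(u)}-f_{\theta_u}(x_{i(u)})\big)\Phi(x_{i(u)}),$$

and returns $\theta_{t+1}$. Its memory is unrestricted.

This class contains the algorithm of [1] and ours with uniform sampling. It also contains cyclic and reshuffled SGD, mini-batch and momentum methods, SVRG, SAGA and Katyusha, when they start at zero and are tuned independently of the sample.

**Theorem 2.** *Fix $A\ge1$. There are $c>0$ and $n_0$, depending only on $A,\alpha,r,\mu$, with the following property. Let $n\ge n_0$, and suppose that a linear method satisfies*

$$\mathbb EF([f_{\theta_{t+1}}])-F(f_*)\le A\varepsilon_n$$

*on every problem in $\mathcal P$. Then $t\ge c(n+\sqrt T)$. If $\mu\alpha>2r\alpha+1$, then also*

$$t\ge c\sqrt{nT}\,\Big(\frac{\log n}n\Big)^{\frac{1-\mu}{2\mu}}.$$

Clipping never increases the risk, so the theorem also applies to unclipped predictors. The bound $c\sqrt T$ is proved on samples whose observations are all identical. It therefore holds for our algorithm with residual sampling as well.

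## 5 Conclusion

We have determined how many passes a linear stochastic gradient method needs to attain the minimax rate on hard problems, up to constants outside two boundary cases. The answer is polynomially smaller than the number used in [1]. Its dependence on $\mu$ comes from rare observations of high leverage, and residual sampling removes this dependence.

Several questions remain: (a) the logarithmic factors in the boundary cases; (b) tuning without knowledge of the exponents; (c) lower bounds for methods with data-dependent coefficients; and (d) practical performance, since we have neither optimized the constants nor run experiments.

# Appendix

- Section A studies the scalar recursion.
- Section B bounds the deviation between the stochastic and batch recursions.
- Section C bounds the excess risk.
- Section D chooses the parameters and proves Theorem 1.
- Section E proves Theorem 2.

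We write $\Phi_i=\Phi(x_i)$, $\hat\Sigma=\frac1n\sum_i\Phi_i\otimes\Phi_i$ and $\hat b=\frac1n\sum_iy_i\Phi_i$. The empirical risk is $\hat F$, with $\hat F(\theta)=\hat F(f_\theta)$, and the empirical $L_2$-norm is $\|\cdot\|_n$. Expectation given the data is denoted by $\mathbb E_n$.

In Sections A–C, we take $n\ge2$ and $t\ge9$, we set $\lambda=\Lambda^2/t^2$, and $C$ denotes universal constants. Since $2^{-J}n\ge1/2$, condition (1) implies $\Lambda\ge40$.

## A A general result for the momentum recursion

Write $g_u=\hat b-\hat\Sigma\theta_u+\xi_u$. Under both sampling rules, given the data, the $\xi_u$ are martingale differences taking finitely many values. Unrolling the buffers gives $u\theta_u=\sum_{k<u}w_{u-k}\,kg_k$, where

$$W(z)=\sum_{k\ge1}w_kz^k=\sum_j\frac{\gamma_jz}{(1-z)(1-\beta_jz)},\qquad0\le w_k\le\frac{4k}{\Lambda^2}.$$

Define polynomials in $\sigma$ by

$$\sum_{k\ge1}h_kz^k=\frac W{1+\sigma W},\qquad q_u=\sum_{k=1}^uh_k,\qquad\bar q_u=\frac1u\sum_{k=0}^{u-1}q_k,\qquad\tilde q=\frac2{t(t+1)}\sum_{u=1}^tu\bar q_u.$$

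Their residuals are $e_u=1-\sigma q_u$, $\bar e_u=1-\sigma\bar q_u$ and $\tilde e=1-\sigma\tilde q$. Solving the convolution equation gives $u\theta_u=\sum_{k<u}h_{u-k}(\hat\Sigma)\,k(\hat b+\xi_k)$. Hence

$$\theta_u=\eta_u+\frac1u\sum_{k<u}k\,h_{u-k}(\hat\Sigma)\xi_k,\qquad\bar\theta_t=\bar\eta_t+\frac2{t(t+1)}\sum_{k<t}k\,q_{t-k}(\hat\Sigma)\xi_k,\tag{2}$$

where $\eta_u=\bar q_u(\hat\Sigma)\hat b$ and $\bar\eta_t=\tilde q(\hat\Sigma)\hat b$ are the batch iterates.

**Proposition 1.** *Let $\sigma\in(0,1]$. Put $\nu_j=4^{-j}$ for $j<J$, and $\nu_J=0$. For $1\le u\le t$,*

$$|q_{u-1}|\le\frac7{\sigma+\lambda},\qquad\frac{u^2}{t^2}\bar e_u^2\le\frac{5\lambda}{\sigma+\lambda},\qquad\tilde e^2\le\frac{10\lambda}{\sigma+10\lambda}.\tag{3}$$

*Moreover,*

$$\Gamma(\sigma):=\sigma\sum_{k\ge1}h_k(\sigma)^2\le\frac{20}\Lambda\sum_{j=0}^J\frac{2^{-j}}{\pi_j(\sigma+\nu_j)}.\tag{4}$$

The bounds (3) extend to $\sigma=0$ by continuity. The first one also holds for the averages $\bar q_u$ and $\tilde q$.

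**Proof.** *An integral representation.* Put $a=\sigma/\Lambda^2\le1/4$, $s=(1-z)/(1+z)$, and

$$K(s)=\sum_{j=0}^{J+1}\pi_j\frac{1+\delta_js}{s+\delta_j},\qquad P(s)=\frac1{(1-a)s+aK(s)}.$$

Since $\frac{1+\delta_js}{s+\delta_j}=\frac{1+\beta_jz}{1-\beta_jz}$, we have $W=\Lambda^{-2}(K(s)/s-1)$. Therefore

$$\sum_{u\ge0}e_uz^u=\frac1{(1-z)(1+\sigma W)}=\frac{P(s)}{1+z},\qquad\sum_{k\ge1}h_kz^k=\frac{(K(s)-s)P(s)}{\Lambda^2}=\frac{1-sP(s)}\sigma.\tag{5}$$

Each fraction in $K$ equals $\delta_j+(1-\delta_j^2)/(s+\delta_j)$. So $\operatorname{Re}K(s)>0$ when $\operatorname{Re}s\ge0$ and $s\ne0$. The rational function $P$ vanishes at $0$ and at infinity, and hence has no pole in the closed right half-plane. Poisson's formula gives, for real $s>0$,

$$P(s)=\int_{\mathbb R}\frac{s}{s^2+\omega^2}\,d\varrho(\omega),\qquad d\varrho=\frac1\pi\operatorname{Re}P(i\omega)\,d\omega=\frac a\pi\operatorname{Re}K(i\omega)\,|P(i\omega)|^2d\omega.$$

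Letting $s\to\infty$ in $sP(s)$ gives $\varrho(\mathbb R)=1/(1-a)\le2$. Since $sK(s)\ge\pi_{J+1}=1/2$, we also get

$$\int\frac{d\varrho}{s^2+\omega^2}\le\frac1{(1-a)s^2+a/2}\le\frac2{s^2+a}\qquad(s\ge0).\tag{6}$$

The case $s=0$ follows by monotone convergence.

*Proof of (3).* Write $\omega=\tan\psi$ with $|\psi|<\pi/2$. Then

$$\frac{s}{(1+z)(s^2+\omega^2)}=\frac{(1-z)\cos^2\psi}{1-2z\cos2\psi+z^2}=\cos\psi\sum_{u\ge0}\cos((2u+1)\psi)z^u.$$

Comparing coefficients in (5) and summing twice gives

$$e_u=\int\cos\psi\cos((2u+1)\psi)\,d\varrho,\qquad u\bar e_u=\int\frac{\sin2u\psi}{2\omega}\,d\varrho,\qquad\tilde e=\int\frac{\sin t\psi}{t\omega}\,\frac{\sin(t+1)\psi}{(t+1)\sin\psi}\,d\varrho.$$

The first formula gives $|e_u|\le2$, hence $\sigma|q_u|\le3$. Also $q_u=\sum_{k=1}^uw_ke_{u-k}$, so $\lambda|q_u|\le4$ for $u<t$. Adding these proves the first bound.

The second formula, the Cauchy–Schwarz inequality and (6) at $s=0$ give $|u\bar e_u|\le a^{-1/2}$. Thus $(u/t)^2\bar e_u^2\le\min(4,\lambda/\sigma)$, which implies the second bound.

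For the third bound we use $\sin^2v\le v^2/(1+v^2/3)$. This is immediate for $v^2\ge3/2$, and follows from $1/\sin^2v\ge1/v^2+1/3$ for $0<|v|<\pi$. In the integral for $\tilde e$, the second factor has modulus at most one, and $|\psi|\le|\omega|$. So Cauchy–Schwarz and (6) at $s^2=3/t^2$ give

$$\tilde e^2\le\frac1{1-a}\int\frac{d\varrho}{1+t^2\omega^2/3}\le\frac1{(1-a)(1-a+at^2/6)}\le\frac1{1-2a+at^2/8}\le\frac1{1+at^2/10}.$$

The last step uses $t\ge9$. It remains to note that $at^2=\sigma/\lambda$.

*Proof of (4).* We have $K(s)-s=(1-s^2)\sum_j\pi_j/(s+\delta_j)$. Hence

$$|K(i\omega)-i\omega|\le\frac{1+\omega^2}{|\omega|},\qquad\operatorname{Re}K(i\omega)=(1+\omega^2)\sum_{j\le J}\frac{\pi_j\delta_j}{\delta_j^2+\omega^2}.$$

By (5), the series $\sum h_kz^k$ has no pole in the closed unit disk. Parseval's identity gives

$$\Gamma(\sigma)=\frac\sigma{\pi\Lambda^4}\int|K(i\omega)-i\omega|^2|P(i\omega)|^2\frac{d\omega}{1+\omega^2}\le\frac1{\Lambda^2}\int\min_{j\le J}\frac{\delta_j^2+\omega^2}{\pi_j\delta_j\omega^2}\,d\varrho.$$

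We split the last integral into three kinds of regions.

- On $|\omega|\ge\delta_0$, the integrand is at most $2/(\pi_0\delta_0)$. The contribution is at most $4/(\pi_0\Lambda)\le8\delta_0/(\pi_0(\sigma+1))$.
- On $\delta_j\le|\omega|<2\delta_j$, for $1\le j<J$, the integrand is at most $10\delta_j/(\pi_j(\delta_j^2+\omega^2))$. By (6), the contribution is at most $20\delta_j/(\pi_j(\sigma+4^{-j}))$.
- On $|\omega|<2\delta_J$, the integrand is at most $5\delta_J/(\pi_J\omega^2)$. By (6), the contribution is at most $10\delta_J/(\pi_J\sigma)$.

Summing proves (4). ∎

## B Bounding the deviation from the batch recursion

Define

$$\tau_i(\nu)=\frac1n\langle\Phi_i,(\hat\Sigma+\nu)^{-1}\Phi_i\rangle,\qquad\hat N(\nu)=\sum_i\tau_i(\nu)=\operatorname{tr}\hat\Sigma(\hat\Sigma+\nu)^{-1}.$$

We have $\tau_i(\nu)\le1$ for all $\nu\ge0$. At $\nu=0$, the inverse is taken on the span of the sample.

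Let $\hat\ell(\nu)=n\max_i\tau_i(\nu)$ for uniform sampling, and $\hat\ell(\nu)=\hat N(\nu)$ for residual sampling. Consider the event

$$\mathcal A=\{\hat\ell(4^{-j})\le\ell_j\text{ for all }j<J\}.$$

The inequality $\hat\ell(0)\le n=\ell_J$ always holds, and $\sum_{j\le J}2^{-j}\ell_j/\pi_j=2S^2$. So (1) and (4) imply that, on $\mathcal A$,

$$\max_i\langle\Phi_i,\Gamma(\hat\Sigma)\Phi_i\rangle\le\tfrac12\ \ \text{(uniform)},\qquad\operatorname{tr}\hat\Sigma\,\Gamma(\hat\Sigma)\le\tfrac12\ \ \text{(residual)}.\tag{7}$$

Let $\theta_\lambda$ minimize $\|f_\theta-f_*\|_{L_2}^2+\lambda\|\theta\|^2$. We use the notation

$$\|v\|_\lambda^2=\langle v,(\hat\Sigma+\lambda)v\rangle,\qquad\mathcal D(\theta)=\|f_\theta-f_*\|_n^2+\lambda\|\theta\|^2,\qquad D=\mathcal D(\theta_\lambda),$$

$$\zeta=\hat b-\hat\Sigma\theta_\lambda,\qquad Z=\langle\zeta,(\hat\Sigma+\lambda)^{-1}\zeta\rangle.$$

Assumption (A5) gives the first bound below. Jensen's inequality and (A4) give the second:

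$$\mathbb ED=\lambda\langle f_*,(\mathcal L+\lambda)^{-1}f_*\rangle_{L_2}\le B^2\lambda^{2r},\qquad\mathbb E\hat N(\nu)\le\operatorname{tr}\Sigma(\Sigma+\nu)^{-1}\le Q\nu^{-1/\alpha}.\tag{8}$$

**Lemma 1.** *On $\mathcal A$, for either sampling rule,*

$$V:=\mathbb E_n\|\bar\theta_t-\bar\eta_t\|_\lambda^2\le\frac Ct\Big(M^2\hat N(\lambda)+n(Z+D)\Big).$$

**Proof.** Introduce the time averages

$$\rho_i=\frac1{t^3}\sum_{u\le t}u^2\,\mathbb E_n(y_i-f_{\theta_u}(x_i))^2,\qquad d_i=\frac1{t^3}\sum_{u\le t}u^2(f_{\eta_u}-f_*)(x_i)^2,\qquad\Xi=\frac1{t^3}\sum_{u\le t}u^2\,\mathbb E_n[\xi_u\otimes\xi_u].$$

By (2), (A2) and the orthogonality of martingale differences,

$$\rho_i\le8M^2+2d_i+\sum_{k\ge1}\langle h_k(\hat\Sigma)\Phi_i,\Xi\,h_k(\hat\Sigma)\Phi_i\rangle.\tag{9}$$

We claim that

$$\operatorname{tr}(\hat\Sigma+\lambda)^{-1}\Xi\le16M^2\hat N(\lambda)+4\sum_id_i.\tag{10}$$

*Uniform sampling.* Bounding the covariance of $g_u$ by its second moment gives $\Xi\preccurlyeq\frac1n\sum_l\rho_l\Phi_l\otimes\Phi_l$. Thus (9) yields the entrywise inequality $\rho\le8M^2\mathbf 1+2d+G\rho$, where

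$$G_{il}=\frac1n\sum_{k\ge1}\langle\Phi_i,h_k(\hat\Sigma)\Phi_l\rangle^2.$$

The matrix $G$ is symmetric with nonnegative entries. By (7), its row sums are at most $1/2$, and so are its column sums. Iterating the inequality gives $\rho\le16M^2\mathbf 1+d'$, where $d'=2\sum_{m\ge0}G^md$ satisfies $\sum_id_i'\le4\sum_id_i$. The left side of (10) is at most $\sum_i\rho_i\tau_i(\lambda)$, and $\tau_i(\lambda)\le1$. This proves (10).

*Residual sampling.* The conditional second moment of $g_u$ is

$$\sum_{i:\,p_i>0}\frac{(y_i-f_{\theta_u}(x_i))^2}{n^2p_i}\Phi_i\otimes\Phi_i\preccurlyeq\hat F(\theta_u)\hat\Sigma.$$

Hence $\Xi\preccurlyeq\bar\rho\,\hat\Sigma$, with $\bar\rho=\frac1n\sum_i\rho_i$. Averaging (9) over $i$ and using (7) gives $\bar\rho\le16M^2+\frac4n\sum_id_i$. Since $\hat N(\lambda)\le n$, this proves (10).

*Conclusion.* By (2) and the first bound in (3), $V\le\frac{196}t\operatorname{tr}(\hat\Sigma+\lambda)^{-1}\Xi$. Moreover, $\eta_u-\theta_\lambda=\bar q_u(\hat\Sigma)\zeta-\bar e_u(\hat\Sigma)\theta_\lambda$. So (3) gives

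$$\frac ut\|\eta_u-\theta_\lambda\|_\lambda\le7\sqrt Z+\sqrt{5D}.$$

Therefore $\frac1n\sum_id_i\le C(Z+D)$, and the lemma follows from (10). ∎

## C Bounding the excess risk

### C.1 Analytical decomposition

Without (A3), $Z$ may be large in a misspecified model. The next lemma cancels it against the decrease of the training error.

**Lemma 2.** *There are universal constants $c_0\ge9$ and $c\in(0,1]$ such that, for $t\ge c_0n$, on $\mathcal A$,*

$$\mathbb E_n\big[\hat F(\bar\theta_t)+c\,\mathcal D(\bar\theta_t)\big]\le\hat F(\theta_\lambda)+C\big(D+M^2\hat N(\lambda)/n\big),\tag{11}$$

$$\mathbb E_n\|\bar\theta_t-\theta_\lambda\|_\lambda^2\le C\big(Z+D+M^2\hat N(\lambda)/n\big).\tag{12}$$

**Proof.** Write $\bar\eta_t-\theta_\lambda=\Delta_1+\Delta_2$, with $\Delta_1=\tilde q(\hat\Sigma)\zeta$ and $\Delta_2=-\tilde e(\hat\Sigma)\theta_\lambda$. By (3), $\|\Delta_1\|_\lambda^2\le49Z$ and $\|\Delta_2\|_\lambda^2\le10D$. Together with Lemma 1, this proves (12). It also gives $\mathcal D(\bar\eta_t)\le C(Z+D)$.

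Again by (3), $|\tilde e|\le1$ and

$$2\tilde q-\sigma\tilde q^2=\frac{1-\tilde e^2}\sigma\ge\frac1{10(\sigma+\lambda)}.$$

Expanding the quadratic $\hat F$, with all polynomials evaluated at $\hat\Sigma$, we obtain

$$\begin{aligned}\hat F(\bar\eta_t)-\hat F(\theta_\lambda)&=-\langle\zeta,(2\tilde q-\hat\Sigma\tilde q^2)\zeta\rangle-2\langle\tilde e\zeta,\Delta_2\rangle+\langle\Delta_2,\hat\Sigma\Delta_2\rangle\\&\le-\frac Z{10}+2\sqrt{10ZD}+10D\le-\frac Z{20}+210D.\end{aligned}$$

Since $\mathbb E_n\bar\theta_t=\bar\eta_t$, the left side of (11) is at most $\hat F(\bar\eta_t)+c\,\mathcal D(\bar\eta_t)+2V$. The total coefficient of $Z$ is thus at most $-1/20+Cc+C/c_0$. It is negative for small $c$ and large $c_0$. ∎

### C.2 A probabilistic bound

The next proof uses PAC-Bayesian smoothing with Gaussian measures, a technique applied to least squares in [20].

**Lemma 3.** *With the constant $c$ of Lemma 2,*

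$$\mathbb E\sup_{\theta\in\mathcal H}\Big\{F([f_\theta])-F(f_*)-\hat F(\theta)+\hat F(f_*)-c\,\mathcal D(\theta)\Big\}\le\frac{C\alpha QM^2\lambda^{-1/\alpha}}n.$$

**Proof.** Suppose first that $\mathcal H$ is finite-dimensional. Define

$$\varphi(v)=v^2\ \text{ for }|v|\le2M,\qquad\varphi(v)=8M^2-(4M-|v|)_+^2\ \text{ otherwise}.$$

Then $\min(v^2,4M^2)\le\varphi(v)\le\min(v^2,8M^2)$. Also $|\varphi'|\le4M$, and $\varphi'$ is $2$-Lipschitz.

Let $l_\theta(x,y)=\varphi(y-f_\theta(x))-\varphi(y-f_*(x))$. Write $\mathsf P$ and $\mathsf P_n$ for the population and sample averages. By (A2),

$$F([f_\theta])-F(f_*)\le\mathsf Pl_\theta,\qquad\mathsf P_nl_\theta\le\hat F(\theta)-\hat F(f_*),\qquad\mathsf P_nl_\theta^2\le16M^2\|f_\theta-f_*\|_n^2.\tag{13}$$

Put $\eta=c/(16M^2)$, so that $|\eta l_\theta|\le1/2$. For $|v|\le1/2$ we have $e^{-v-v^2}\le1-v$. Hence, for each fixed $w\in\mathcal H$,

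$$\mathbb E\exp\big(n\eta(\mathsf Pl_w-\mathsf P_nl_w-\eta\mathsf P_nl_w^2)\big)\le1.$$

Set $\nu=c^2\lambda/8$, and consider the Gaussian measures

$$\Pi_0=\mathcal N\Big(0,\frac{M^2}{n\nu}I\Big),\qquad\hat\Pi_\theta=\mathcal N\Big(\theta,\frac{M^2}n(\hat\Sigma+\nu)^{-1}\Big).$$

Integrate the exponential bound against $\Pi_0$. The variational inequality $\int Y\,d\hat\Pi\le\mathrm{KL}(\hat\Pi\|\Pi_0)+\log\int e^Yd\Pi_0$ and Jensen's inequality then give a random variable $U$ with $\mathbb EU\le0$ such that, for all $\theta$,

$$\int\mathsf Pl_w\,d\hat\Pi_\theta(w)\le\int(\mathsf P_nl_w+\eta\mathsf P_nl_w^2)\,d\hat\Pi_\theta(w)+\frac{\mathrm{KL}(\hat\Pi_\theta\|\Pi_0)}{n\eta}+U.\tag{14}$$

By (13), the integral on the right is at most

$$\hat F(\theta)-\hat F(f_*)+c\|f_\theta-f_*\|_n^2+2M^2\hat N(\nu)/n.$$

The formula for the divergence between Gaussians gives

$$\frac{\mathrm{KL}(\hat\Pi_\theta\|\Pi_0)}{n\eta}\le c\lambda\|\theta\|^2+\frac{8M^2}{cn}\log\det(I+\hat\Sigma/\nu).$$

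Under $\hat\Pi_\theta$, the variance of $f_w(x)$ is $M^2h(x)$, where $h(x)=\frac1n\langle\Phi(x),(\hat\Sigma+\nu)^{-1}\Phi(x)\rangle$. Since $\varphi'$ is $2$-Lipschitz and $0\le\varphi\le8M^2$, the left side of (14) is at least $\mathsf Pl_\theta-M^2\,\mathsf P\min(h,8)$.

To bound the last term, add an independent observation and put $X=\sum_{i=1}^{n+1}\Phi_i\otimes\Phi_i$. The Sherman–Morrison formula, exchangeability and Jensen's inequality give

$$\mathbb E\,\mathsf P\min(h,8)\le9\,\mathbb E\,\mathsf P\frac h{1+h}=\frac9{n+1}\mathbb E\operatorname{tr}X(X+n\nu)^{-1}\le\frac9n\operatorname{tr}\Sigma(\Sigma+\nu)^{-1}.$$

Finally, $v/(1+v)\le\log(1+v)\le\alpha v^{1/\alpha}$ for $v\ge0$, and $\log\det$ is concave. The expectation in the lemma is therefore at most

$$\frac{19M^2}{cn}\log\det(I+\Sigma/\nu)\le\frac{19\alpha QM^2\nu^{-1/\alpha}}{cn}.$$

In infinite dimension, apply this argument to the projections of $\Phi$ on increasing finite-dimensional subspaces with dense union. Keep the same $f_*$, of which only the bound in (A2) was used. Projection does not increase the eigenvalues of $\Sigma$. Continuity in $\theta$ and monotone convergence finish the proof. ∎

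### C.3 Main result

**Theorem 3.** *Assume (A1), (A2), (A4), (A5) and (1). For either sampling rule and every $t\ge c_0n$, with $\lambda=\Lambda^2/t^2$,*

$$\mathbb EF([f_{\bar\theta_t}])-F(f_*)\le C\Big(B^2\lambda^{2r}+\frac{\alpha QM^2\lambda^{-1/\alpha}}n\Big)+4M^2\,\mathbb P(\mathcal A^c).$$

**Proof.** Let $\theta'=\bar\theta_t$ on $\mathcal A$, and $\theta'=\theta_\lambda$ otherwise. Then (11) holds for $\theta'$ on every sample. Apply Lemma 3 at $\theta'$, and use (8) together with

$$\mathbb E[\hat F(\theta_\lambda)-\hat F(f_*)]=\|f_{\theta_\lambda}-f_*\|_{L_2}^2\le\mathbb ED.$$

This bounds the expected excess risk of $[f_{\theta'}]$ by the first term of the statement. Clipped predictors have risk between $0$ and $4M^2$, so replacing $\theta'$ by $\bar\theta_t$ costs at most the second term. ∎

## D Proof of Theorem 1

Given the $\ell_j$, choose

$$t=\big\lceil\max(c_0n,\,80S^2\sqrt T)\big\rceil,\qquad\Lambda=t/\sqrt T.$$

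Then (1) holds and $\lambda=1/T$. Theorem 3 gives the rate $O(\varepsilon_n)$ as soon as $\mathbb P(\mathcal A^c)\le n^{-1-\alpha}$. It remains to choose the $\ell_j$ and to bound $S$.

**Uniform sampling.** We use Lemma 14 of [1]. It states that, under (A3), if $n\ge11(1+\kappa^2\nu^{-\mu})\log\frac8{\nu\delta}$, then $\Sigma+\nu\preccurlyeq2(\hat\Sigma+\nu)$ with probability at least $1-\delta$.

Take $\delta=n^{-1-\alpha}$ and $\nu=\bar\nu:=(C_1\log n/n)^{1/\mu}$, with $C_1$ large enough in terms of $\kappa,\alpha,\mu$. The condition holds for large $n$. Call the resulting event $\mathcal A'$. On it, the same operator inequality holds for every $\nu\ge\bar\nu$.

Assumption (A3) implies $\langle\Phi_i,(\Sigma+\nu)^{-1}\Phi_i\rangle\le\kappa^2\nu^{-\mu}$. For $\nu<\bar\nu$, we have $(\hat\Sigma+\nu)^{-1}\preccurlyeq(\bar\nu/\nu)(\hat\Sigma+\bar\nu)^{-1}$. Hence $\mathcal A'\subseteq\mathcal A$ for the choice

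$$\ell_j=\min\big\{n,\ 2\kappa^24^j\max(4^{-j},\bar\nu)^{1-\mu}\big\}\qquad(j<J).$$

We bound the contributions to $S$ as follows.

- The index $j=J$ contributes at most $1$.
- Indices $j<J$ with $4^{-j}\ge\bar\nu$ have $2^{-j}\ell_j\le2\kappa^22^{j(2\mu-1)}$. They contribute $O(1)$ if $\mu<1/2$, $O(\log n)$ if $\mu=1/2$, and $O(\bar\nu^{1/4-\mu/2})$ if $\mu>1/2$.
- The other indices have $2^{-j}\ell_j=\min(n2^{-j},2\kappa^2\bar\nu^{1-\mu}2^j)$. Summing two geometric series shows that they contribute $O((n\bar\nu^{1-\mu})^{1/4})$.

Since $\bar\nu^{-\mu}\le n$, we obtain

$$S^2=O\Big(1+\mathbf 1_{\{\mu=1/2\}}\log^2n+\sqrt n\,(\log n/n)^{\frac{1-\mu}{2\mu}}\Big).$$

This proves (a).

**Residual sampling.** Fix $\nu>0$. Let $\hat N_i(\nu)$ be the value of $\hat N(\nu)$ when the $i$-th summand is deleted from $\hat\Sigma$. The Sherman–Morrison formula gives

$$0\le\hat N(\nu)-\hat N_i(\nu)\le\tau_i(\nu)\le\min\big(1,(n\nu)^{-1}\big)\le b:=(n\nu)^{-1/\alpha}.$$

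Thus $Y=\hat N(\nu)/b$ is self-bounding: its leave-one-out differences lie in $[0,1]$ and sum to at most $Y$. Such a variable satisfies $\mathbb Ee^Y\le e^{(e-1)\mathbb EY}$ [21, Theorem 6.12]. By (8), with probability at least $1-n^{-2-\alpha}$,

$$\hat N(\nu)\le2Q\nu^{-1/\alpha}+(2+\alpha)\,b\log n\le Q'\nu^{-1/\alpha},\qquad Q'=2Q+\alpha(2+\alpha).$$

Choose $\ell_j=\min(n,Q'4^{j/\alpha})$ for $j<J$. A union bound gives $\mathbb P(\mathcal A^c)\le n^{-1-\alpha}$.

Summing geometric series shows that $S^2$ is $O(1)$ if $\alpha>2$, $O(\log^2n)$ if $\alpha=2$, and $O(n^{1-\alpha/2})$ if $\alpha<2$. Since $r>0$, the number $\sqrt T$ is smaller than $n^{\alpha/2}$ by a power of $n$. So $S^2\sqrt T=O(n)$ in the last two cases. This proves (b).

**Removing the clipping.** If $\mu\alpha<2r\alpha+1$, then $\lambda\ge\bar\nu$ for large $n$. Let $\zeta_0=\frac1n\sum_i(y_i-f_*(x_i))\Phi_i$. Its summands are centered by the definition of $f_*$, so

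$$\mathbb E\|(\Sigma+\lambda)^{-1/2}\zeta_0\|^2\le4M^2Q\lambda^{-1/\alpha}/n.$$

Also $\|(\hat\Sigma+\lambda)^{-1/2}(\zeta-\zeta_0)\|^2\le\|f_{\theta_\lambda}-f_*\|_n^2\le D$. Hence $\mathbb E[Z\mathbf 1_{\mathcal A'}]=O(\varepsilon_n)$. By (12) and (8),

$$\mathbb E\Big[\big(\|f_{\bar\theta_t}-f_*\|_{L_2}^2+\lambda\|\bar\theta_t\|^2\big)\mathbf 1_{\mathcal A\cap\mathcal A'}\Big]=O(\varepsilon_n).$$

The excess risk of $f_{\check\theta}$ equals $\|f_{\check\theta}-f_*\|_{L_2}^2$. It is at most $\|f_{\bar\theta_t}-f_*\|_{L_2}^2+M^2\lambda\|\bar\theta_t\|^2$, and also at most $2T+2M^2$. Use the first bound on $\mathcal A\cap\mathcal A'$. Use the second on the complement, which has probability at most $2n^{-1-\alpha}\le2/(nT)$. ∎

## E Proof of Theorem 2

Apart from $\Phi_i$, the notation of this section is independent of Sections A–D. Constants may also depend on $A$, and $n$ is large.

### E.1 A polynomial inequality

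Clipping can hide very large errors on small sets. We therefore need an inequality of Remez type. Its proof uses the classical device of moving the interpolation nodes (see [22]).

**Lemma 4.** *Let $p$ be a polynomial of degree at most $d$, where $d\ge1$, with values in a Euclidean space and $p(0)\ne0$. Then $G=\{z>0:\|p(z)\|\le\|p(0)\|/2\}$ satisfies*

$$\int_G\frac{dz}z\le\log(16d^2).$$

**Proof.** Taking the inner product with $p(0)$ only enlarges $G$, so assume that $p$ is scalar. If $p$ is constant, $G$ is empty. Otherwise $G$ is a finite union of compact intervals in $(0,\infty)$. Let $L=\exp\int_Gdz/z$, and assume $L>1$.

The function $\Psi(z)=\exp\int_{G\cap(0,z]}dv/v$ maps $G$ onto $[1,L]$. For $z<z'$, it satisfies $1\le\Psi(z')/\Psi(z)\le z'/z$. Let $v_0,\dots,v_d$ be the extremal points of the Chebyshev polynomial of degree $d$ on $[1,L]$. Choose $z_m\in G$ with $\Psi(z_m)=v_m$. Then $|1-z_m/z_l|\ge|1-v_m/v_l|$.

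Lagrange interpolation of $p(0)$ at the nodes $z_m$ gives

$$2\le\sum_m\prod_{l\ne m}\frac1{|1-v_m/v_l|}\le\Big(\frac{\sqrt L+1}{\sqrt L-1}\Big)^d\le\exp\frac{2d}{\sqrt L-1}.$$

The middle inequality holds because the sum is the absolute value at $0$ of that Chebyshev polynomial. Hence $\sqrt L\le1+2d/\log2\le4d$. ∎

### E.2 The bound $\sqrt T$

For $\sigma\in(0,1]$, consider the one-dimensional problem $\Phi\equiv\sqrt\sigma$, $y\equiv\sigma^r/2$. It belongs to $\mathcal P$. The method predicts $y(1-p(\sigma))$, where $p$ is a random polynomial of degree at most $t$ with $p(0)=1$. The law of $p$ does not depend on $\sigma$.

If $|p(\sigma)|>1/2$, the clipped prediction has error at least $\sigma^r/4$. Therefore

$$\mathbb E\int_{1/T}^1\mathbf 1\{|p(\sigma)|>\tfrac12\}\frac{d\sigma}\sigma\le\int_{1/T}^116A\varepsilon_n\sigma^{-2r}\frac{d\sigma}\sigma\le\frac{8A}r.$$

Lemma 4 gives $\log T-8A/r\le\log(16t^2)$, that is, $t\ge c\sqrt T$.

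### E.3 Problems with rare observations

**Parameters.** Fix $\delta>0$ such that

$$1/\alpha+2\delta<1,\qquad\delta\le2r,\qquad\delta\le1/(4\alpha^2).$$

Let $c_1$ be a small constant depending on $\alpha$ and $\delta$, and let $C_1$ be a large universal constant. Define $b$, $\sigma$ and $k$ by

$$b^2=C_1A\varepsilon_n,\qquad b=c_1\sigma^r,\qquad k=\lfloor c_1\sigma^{-1/\alpha}\rfloor.$$

Then $\sigma=\Theta(1/T)$ and $k=\Theta(n\varepsilon_n)$.

If $\mu\alpha\le2r\alpha+1$, set $H=0$. Otherwise, let $H$ be the largest integer such that

$$3\sigma n2^H\le c_2(\log n/n)^{(1-\mu)/\mu},\tag{15}$$

where $c_2\le1$ is a small constant. In this case $H/\log n$ tends to a positive limit that does not depend on $c_2$, and $2^H\le1/(\sigma n)\le T$.

**Features.** For $\chi\in\{\pm1\}^k$, $z\ge0$ and a unit vector $e\perp\mathbb R^k$, put

$$\Phi(\chi,z,e)=\sqrt{\sigma(1+nz/k)}\;\chi+\sqrt{\sigma nz}\;e.$$

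For each $1\le j\le H$, create a family of $k_j=\lceil k2^{-j(1/\alpha+\delta)}\rceil$ *atoms* of this form. Each atom has its own direction $e$, and these directions are orthonormal. Independently for each atom, draw $\chi$ uniformly and draw $z$ with density $1/(z\log2)$ on $[2^{j-1},2^j]$.

Given the atoms, the feature distribution gives mass $p_j=\delta j/(4n)$ to each atom of family $j$. With the remaining probability $p_0$, it produces an *ordinary* feature $\sqrt\sigma\chi$, with a fresh uniform $\chi$.

For $1\le j\le H$, using $T\le n^\alpha$, we have

$$k2^{-j(1/\alpha+2\delta)}\ge k(\sigma n)^{1/\alpha}T^{-2\delta}\ge\tfrac{c_1}2n^{1/(2\alpha)}.\tag{16}$$

Rounding therefore changes $k_j$ by a factor of at most $2$. The total mass of the atoms is $O(k/n)$, so $p_0\ge1/2$.

**Verification of the feature assumptions.** The map $X\mapsto\operatorname{tr}X^{1/\alpha}$ is subadditive on positive operators [23]. An atom of family $j$ has squared norm at most $3\sigma n2^j$. Hence, for small $c_1$,

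$$\operatorname{tr}\Sigma^{1/\alpha}\le\sigma^{1/\alpha}\Big(k+\sum_jk_j(j2^j)^{1/\alpha}\Big)\le c_1\Big(1+2\sum_{j\ge1}j^{1/\alpha}2^{-\delta j}\Big)\le1.$$

This is (A4). For (A3), we use that $X\mapsto X^{1-\mu}$ is operator monotone. Let $\Pi$ be the projection on $\mathbb R^k$.

- An ordinary feature satisfies $\Phi\otimes\Phi\preccurlyeq k\sigma\Pi$, while $\Sigma\succcurlyeq\frac\sigma2\Pi$. So (A3) follows from $2k\sigma^\mu\le2c_1\le1$.
- An atom of family $j$ satisfies $\Sigma\succcurlyeq p_j\Phi\otimes\Phi$. It thus suffices that $\|\Phi\|^2\le p_j^{(1-\mu)/\mu}$. Since $H/j\le1+H-j$, the quantity $2^{j-H}(H/j)^{(1-\mu)/\mu}$ is bounded. The required inequality then follows from (15) for small $c_2$.

These estimates also give $\|\Phi\|\le1$.

**Labels.** We use $k+1$ problems with these features.

In the *noise problem*, the labels are independent uniform signs, so $f_*=0$.

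In *signal problem $a$*, for $1\le a\le k$, the label is $b\chi_a$ on ordinary features and $0$ on atoms. Let $v_a$ be the $a$-th basis vector of $\mathbb R^k$. These labels equal $\langle\theta_*,\Phi\rangle$ for

$$\theta_*=\frac b{\sqrt\sigma}\Big(v_a-\sum_{\text{atoms}}\chi_a\sqrt{\frac1{nz}+\frac1k}\;e\Big).$$

We have $\|\Sigma^{1/2}\theta_*\|\le b$ and $\|\theta_*\|\le C_\alpha b/\sqrt\sigma$, where $C_\alpha\ge1$ depends only on $\alpha$. By Hölder's inequality,

$$\|\Sigma^{1/2-r}\theta_*\|\le\|\Sigma^{1/2}\theta_*\|^{1-2r}\|\theta_*\|^{2r}\le C_\alpha c_1\le1.$$

This is (A5). All $k+1$ problems thus belong to $\mathcal P$ for every draw of the atoms. Expectations below include this draw.

### E.4 Many labels must influence the output

The output is linear in the labels. We may therefore write

$$\sqrt\sigma\,\Pi\theta_{t+1}=\sum_iy_iR_i,$$

where the *responses* $R_i\in\mathbb R^k$ depend only on the features and the randomness of the method. The prediction at an ordinary test point is $\langle\chi,\sum_iy_iR_i\rangle$.

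For vectors $w_i$ and independent signs $s_i$, we have $\mathbb E\|\sum s_iw_i\|^4\le3(\sum\|w_i\|^2)^2$. The Paley–Zygmund inequality then gives

$$\mathbb E\min\Big(1,\Big\|\sum_is_iw_i\Big\|^2\Big)\ge\frac1{24}\min\Big(1,\sum_i\|w_i\|^2\Big).\tag{17}$$

Our problems are well specified and have $|f_*|\le1/2$. So the excess risk is $\|[f]-f_*\|_{L_2}^2$, and $([f]-f_*)^2\ge\frac14\min(1,(f-f_*)^2)$. Applying (17) to the signs of the test point yields

$$\mathbb E\min\Big(1,\Big\|\sum_iy_iR_i-v_*\Big\|^2\Big)\le192A\varepsilon_n,\tag{18}$$

where $v_*=0$ in the noise problem and $v_*=bv_a$ in signal problem $a$.

In the noise problem, apply (17) again, now to the labels. With $Y=\sum_i\|R_i\|^2$, this gives

$$\mathbb E\min(1,Y)=O(k/n).\tag{19}$$

Let $\mathcal O$ be the set of ordinary observations. In signal problem $a$, the $a$-th coordinate in (18) gives, for large $C_1$,

$$\mathbb P\Big(\sum_{i\in\mathcal O}|R_{i,a}|<\tfrac12\Big)\le\frac{768}{C_1}\le\frac1{20}.$$

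By Markov's inequality, with probability at least $9/10$ this event occurs for at most half of the coordinates $a$. In that case $\sum_{i\in\mathcal O}\|R_i\|\ge\sqrt k/4$. By (19), with probability at least $9/10$ we also have $Y=O(k/n)$.

Define

$$I=\{i\in\mathcal O:\|R_i\|\ge\sqrt k/(8n)\}.$$

When both bounds hold, $\sqrt k/8\le\sum_{i\in I}\|R_i\|\le\sqrt{|I|\,Y}$. Hence, for some $c_3>0$,

$$\mathbb P(|I|\ge c_3n)\ge4/5.\tag{20}$$

An observation that is never visited has response $0$. Thus $t\ge c_3n$. Together with Section E.2, this proves the first claim of Theorem 2.

### E.5 An influential observation must be visited often

Assume now that $\mu\alpha>2r\alpha+1$. Let $t_i$ be the number of visits to observation $i$.

**The response is a polynomial.** For $i\in\mathcal O$, replace the feature $\sqrt\sigma\chi_i$ by $\Phi(\chi_i,z,e)$, with $e$ orthogonal to $\mathbb R^k$ and to all other training features. Put $\beta=\sqrt{1+nz/k}$. We claim that the response of observation $i$ becomes $\beta P_i(z)$, where $P_i$ is a polynomial of degree less than $t_i$ and $P_i(0)=R_i$.

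To see this, set $y_i=1$ and all other labels to $0$. Write $g_u=s_u\Phi_{i(u)}$, so that

$$s_u=y_{i(u)}-\sum_{v<u}c_{u,v}s_v\langle\Phi_{i(v)},\Phi_{i(u)}\rangle.$$

For $l\ne i$, the product $\langle\Phi_i,\Phi_l\rangle$ is a constant multiple of $\beta$. Both $\beta^2$ and $\|\Phi_i\|^2$ are affine in $z$.

Suppose that $i$ has been visited $m$ times up to and including step $u$. By induction on $u$, the scalar $s_u$ is a polynomial of degree less than $m$ if $i(u)=i$, and is $\beta$ times such a polynomial otherwise. For $m=0$ it is zero. Since $\Pi\Phi_i=\beta\sqrt\sigma\chi_i$, the claim follows.

**The polynomial is usually small on $[1,2^H]$.** Put

$$B_{ij}=\int_{2^{j-1}}^{2^j}\mathbf 1\Big\{\|P_i(z)\|>\frac{\sqrt k}{16n}\Big\}\frac{dz}z.$$

Fix an index $i$ and an atom of family $j$, and compare two events:

- $E_0$: observation $i$ is ordinary, and the atom is absent from the sample.
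- $E_1$: observation $i$ is the only occurrence of the atom.

Their probabilities have ratio $p_0/p_j$. Given either event, the other $n-1$ features and the randomness of the method have the same joint law, and are independent of the parameters of feature $i$. Passing from $E_0$ to $E_1$ thus amounts to the replacement above, with $z$ drawn from the density $1/(z\log2)$.

When the indicator in $B_{ij}$ equals one, the new response has squared norm at least $z/(256n)\ge2^j/(512n)$. It follows that

$$\mathbb E[B_{ij}\mathbf 1_{E_0}]\le\frac1{p_j}\,\mathbb P\Big(E_1,\ \|R_i\|^2\ge\frac{2^j}{512n}\Big).$$

Sum this over $i$ and over the atoms of family $j$. The number of pairs for which the event on the right occurs is at most

$$\min(k_j,\,512n2^{-j}Y)\le(k_j+512n2^{-j})\min(1,Y).$$

Let $U_j$ be the number of atoms of family $j$ absent from the sample. By (19) and $1/p_j\le4n/\delta$,

$$\mathbb E\Big[U_j\sum_{i\in\mathcal O}B_{ij}\Big]=O\big(k(k_j+n2^{-j})\big),\tag{21}$$

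uniformly in $j$.

We have $\mathbb EU_j=k_j(1-p_j)^n\ge k_j2^{-\delta j}$. The absences of two atoms are negatively correlated, so $\operatorname{Var}U_j\le\mathbb EU_j$. By Chebyshev's inequality and (16), the event

$$\mathcal U=\{U_j\ge\tfrac12k_j2^{-\delta j}\text{ for all }1\le j\le H\}$$

has probability $1-o(1)$. Dividing (21) by these lower bounds and summing over $j$ gives

$$\mathbb E\Big[\mathbf 1_{\mathcal U}\sum_{i\in\mathcal O}\sum_{j=1}^HB_{ij}\Big]=O\Big(k2^{\delta H}+n\sum_{j\ge1}2^{-j(1-1/\alpha-2\delta)}\Big)=O(n).\tag{22}$$

The last step uses $k2^{\delta H}=O(n\varepsilon_nT^{2r})=O(n)$.

**Conclusion.** By (20), (22) and Markov's inequality, some realization has both $|I|\ge c_3n$ and $\sum_{i\in I}\sum_jB_{ij}=O(n)$. Since $\sum_it_i=t$, some $i\in I$ then has both $t_i=O(t/n)$ and $\sum_jB_{ij}=O(1)$.

For this $i$, the inequality $\|P_i(z)\|\le\|P_i(0)\|/2$ holds on a subset of $[1,2^H]$ whose measure for $dz/z$ is at least $H\log2-O(1)$. Lemma 4 gives $t_i\ge c\,2^{H/2}$. By the maximality of $H$ in (15),

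$$t\ge c\,n\,2^{H/2}\ge c'\sqrt{nT}\,\Big(\frac{\log n}n\Big)^{\frac{1-\mu}{2\mu}}.\qquad∎$$
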